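# On a self-dual H∞ norm for Markov jump linear systems: characterization, convex design and the duality between filtering and control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transposing the matrices of a Markov jump linear system and reversing its chain turns quadratic control into filtering, but it changes the H∞ norm. For finite, irreducible, stationary chains, we determine all norms with the following properties: they respect direct sums and the addition of unused modes, they do not exceed the larger of the H∞ norms of a system and its dual, and they obey a small-gain theorem that is tight for dynamic jump perturbations. These norms form a one-parameter family, and exactly one is invariant under duality. For each of them, output feedback design with observed modes, over linear jump controllers of any order, is equivalent to a finite-dimensional convex problem. In the invariant norm, optimal filtering and optimal control of the time reversed system are the same problem. An example shows that this norm can give stability margins arbitrarily larger than those of every H∞-optimal controller.

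## I. Introduction

This note concerns the H∞ counterpart of the duality between filtering and control. Given a finite, irreducible, stationary Markov chain $\theta$, consider
$$
G:\begin{cases}x(t+1)=L_{\theta(t)\theta(t+1)}\big(A_{\theta(t)}x(t)+B_{\theta(t)}w(t)\big),\\ z(t)=C_{\theta(t)}x(t)+D_{\theta(t)}w(t).\end{cases}\tag{1}
$$
A standard Markov jump linear system (MJLS) has $L_{ij}=I$. The matrices $L_{ij}$ are only a convenience: storing $Ax+Bw$ in a slot labelled by $\theta(t)$ turns (1) into a standard MJLS of higher order.

The *dual* $G^d$ is driven by the time reversed chain. It has matrices $(A',C',B',D')$ in place of $(A,B,C,D)$, and $L^d_{ji}=L_{ij}'$. Gutierrez and Costa [1] showed that this operation exchanges linear quadratic control and linear minimum mean square filtering.

Without jumps, the duality extends to robust filtering and control because $\|G^d\|_\infty=\|G\|_\infty$. With jumps it does not. Take two modes, and let $z(t+1)=w(t)$ when the chain moves from 1 to 2 and $z(t+1)=0$ otherwise. Then
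$$
\|G\|_\infty^2=p_{12},\qquad \|G^d\|_\infty^2=p_{21}.\tag{2}
$$
Mean square stability of a feedback loop, however, is unchanged by duality. This raises the question of whether jump systems have an H∞ theory that shares the symmetry. We give three results.

1. The norms with a tight small-gain theorem, in the sense of the four requirements of Definition 4.1, are exactly the members of a family $\nu_s$, $0\le s\le1$. Here $\nu_1$ is the H∞ norm, duality exchanges $\nu_s$ and $\nu_{1-s}$, and only $\nu_{1/2}$ is self-dual (Theorem 4.1).
2. For each $\nu_s$, output feedback design over controllers of the form (1) is a convex problem, and the order of the plant suffices (Theorem 5.1).
3. With $\nu_{1/2}$ as the criterion, the duality of [1] holds for robust filtering and control (Theorem 6.1).

The bounded real lemma and H∞ output feedback design for MJLS are known [2]–[4], and correspond to $s=1$. Todorov and Fragoso [5] addressed the conservatism of the resulting small-gain test, and obtained a second test, in continuous time, from the adjoint Lyapunov operator. Its counterpart here is $s=0$. A recent use of the H∞ test is [6]. Remark 4 shows that $\nu_{1/2}$ can improve on both tests at once by an arbitrary factor.

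The main outside idea is Pisier's interpolation between row and column operator spaces, whose midpoint is his unique self-dual space $OH$ [7]. Lemma 3.1 is a weighted version of facts from that theory. Functions of matrix variables on operator space balls are studied in [9]. Bounded real lemmas for structured balls are treated in [8], where it is noted that the available proof does not extend to general ones. We also use separation as in [11], the change of variables of [10], and devices related to embezzlement [12], catalytic majorization [13] and comparison of experiments [14].

Section II fixes notation and Section III constructs the norms. Section IV characterizes them, Section V solves the design problem, and Section VI gives the duality. Section VII concludes.

## II. Notation and the system setup

The chain has modes $1,\dots,N$, transition probabilities $p_{ij}$ and invariant distribution $\pi$. It may be periodic. The reversed chain has transition probabilities $p^d_{ji}=\pi_ip_{ij}/\pi_j$.

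If $\omega$ is an independent chain of the same kind, the pair $(\theta,\omega)$ splits into irreducible classes. We call each class an *enlargement* of $\theta$, and also of $\omega$. A system driven by $\theta$ can be viewed as driven by any enlargement.

As in [1], $\mathcal C^{m,n}$ is the space of arrays $X=(X_1,\dots,X_N)$ of real $m\times n$ matrices, and $\mathcal C^n=\mathcal C^{n,n}$. Operations and inequalities act mode by mode. We use the weighted inner product
$$
\langle X,Y\rangle=\sum_i\pi_i\operatorname{Tr}(X_i'Y_i),\qquad \|X\|^2=\langle X,X\rangle,\qquad \tau(X)=\langle I,X\rangle .
$$
For $X\ge0$, let $S_s(X)=\tau(X^{1/s})^s$ be the Schatten norm of order $1/s$, with $S_0(X)=\max_i\|X_i\|$. The norms $S_s$ and $S_{1-s}$ are dual.

A *jump family* $L=(L_{ij})$ consists of square matrices indexed by the pairs with $p_{ij}>0$. For arrays $X,Y$, we write $YLX$ for the family $(Y_jL_{ij}X_i)$. Two families define the mutually adjoint operators
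$$
\mathcal U_{L,Z}(X)_j=\sum_ip^d_{ji}L_{ij}X_iZ_{ij}',\qquad 
\mathcal V_{L,Z}(Y)_i=\sum_jp_{ij}L_{ij}'Y_jZ_{ij}.
$$
Put $\mathcal U_L=\mathcal U_{L,L}$ and $\mathcal V_L=\mathcal V_{L,L}$.

When $w=0$, the conditional second moment $\mathbb E\{x(t)x(t)'\mid\theta(t)=i\}$ evolves by $\mathcal U_{LA}$. Thus $G$ is mean square stable (MS-stable) exactly when $\mathcal U_{LA}$ has spectral radius below one [2]. In that case $\|G\|_\infty$ is the least $\gamma$ such that
$$\sum_t\mathbb E|z(t)|^2\le\gamma^2\sum_t\mathbb E|w(t)|^2$$
whenever $x(0)=0$ and each $w(t)$ is a function of $\theta(0),\dots,\theta(t)$.

The *loop* $(G,\Delta)$ is formed by a second system $\Delta$ with input $z$ and output $w$. We call it stable if it is well posed and MS-stable.

## III. Properties of the norms $\nu_s$

Fix $s\in[0,1]$. For a jump family define
$$
|L|_s^2=\max\{\langle\beta,\mathcal U_L(\alpha)\rangle:\ \alpha,\beta\ge0,\ S_s(\alpha)\le1,\ S_{1-s}(\beta)\le1\}.
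$$
This is the gain of $\mathcal U_L$ on second moments measured by $S_s$. Note that $|L^d|_s=|L|_{1-s}$.

A family $Z$, of any size, is an *$s$-test* if there are arrays $\rho,\sigma>0$ with
$$
\mathcal U_Z(\rho^{1-s})\le\sigma^{1-s},\qquad \mathcal V_Z(\sigma^s)\le\rho^s.\tag{3}
$$
The tests include $Z=0$. They are closed under direct sums and under multiplication on either side by orthogonal arrays.

**Lemma 3.1.** Every $s$-test satisfies $|Z|_{1-s}\le1$. For arbitrary families, $\|\mathcal U_{L,Z}\|\le|L|_s|Z|_{1-s}$. Moreover,
$$
|L|_s=\max\{\|\mathcal U_{L,Z}\|:\ Z\text{ an $s$-test}\}.\tag{4}
$$

*Proof.* Let $\alpha,\beta>0$ with $\tau(\alpha)=\tau(\beta)=1$. Consider the analytic family
$$
F(\zeta)=\beta^{\zeta/2}\sigma^{(s-\zeta)/2}Z\rho^{(\zeta-s)/2}\alpha^{(1-\zeta)/2},
$$
with squared norm $\sum\pi_ip_{ij}\operatorname{Tr}(F_{ij}^*F_{ij})$. Imaginary powers are unitary. Hence the second inequality in (3) bounds this norm by one on $\operatorname{Re}\zeta=0$, and the first does so on $\operatorname{Re}\zeta=1$. The three lines theorem at $\zeta=s$ gives $\langle\beta^s,\mathcal U_Z(\alpha^{1-s})\rangle\le1$. The first claim follows by continuity and monotonicity.

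Next let $\|X\|=\|Y\|=1$. Split each singular value $x$ of $X$ as $x^sx^{1-s}$ to write $X=X_aX_b'$, with $S_s(X_aX_a')\le1$ and $S_{1-s}(X_bX_b')\le1$. Write $Y=Y_aY_b'$ in the same way with the exponents exchanged. By Cauchy–Schwarz,
$$
\langle Y,\mathcal U_{L,Z}(X)\rangle^2\le
\langle Y_aY_a',\mathcal U_L(X_aX_a')\rangle\,\langle Y_bY_b',\mathcal U_Z(X_bX_b')\rangle\le|L|_s^2|Z|_{1-s}^2 .
$$

It remains to attain (4) when $\kappa=|L|_s^2>0$. For $0<s<1$, write a maximizing pair as $(\rho^s,\sigma^{1-s})$ with $\tau(\rho)=\tau(\sigma)=1$. Equality in Hölder's inequality gives
$$\mathcal U_L(\rho^s)=\kappa\sigma^s,\qquad\mathcal V_L(\sigma^{1-s})=\kappa\rho^{1-s}.$$
Set $Z=\kappa^{-1/2}\sigma^{1/2-s}L\rho^{s-1/2}$, with all powers taken to vanish on kernels. Then (3) holds with equality, and it remains true after adding the kernel projections to $\rho$ and $\sigma$. So $Z$ is an $s$-test. Also $\mathcal U_{L,Z}(\rho^{1/2})=\kappa^{1/2}\sigma^{1/2}$, which gives (4).

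For $s=1$, use the same formula with a maximizing $\rho$ and $\sigma=\mathcal U_L(\rho)/\kappa$. Then $\mathcal U_Z(I)\le I$, which is all that is required of a 1-test. The case $s=0$ follows by duality. ∎

Formula (4) has two consequences. First, $|L\oplus\tilde L|_s=\max(|L|_s,|\tilde L|_s)$. Second, the set
$$
\mathcal J_s=\{(P,Q,M):\ P,Q>0,\ |P^{-1/2}MQ^{-1/2}|_s\le1\}
$$
is a *convex* cone. Indeed, it is cut out by the inequalities
$$
2\langle Y,\mathcal U_{M,Z}(X)\rangle\le\langle Y,PY\rangle+\langle X,QX\rangle\tag{5}
$$
over all $s$-tests $Z$ and all $X,Y$, and these are linear in $(P,Q,M)$.

**Definition 3.1.** $\nu_s(G)$ is the infimum of the $\gamma>0$ for which there are $P,Q>0$ in $\mathcal C^n$ with
$$
\begin{bmatrix}A&B\\C&D\end{bmatrix}'\begin{bmatrix}Q&0\\0&I\end{bmatrix}\begin{bmatrix}A&B\\C&D\end{bmatrix}<\begin{bmatrix}P&0\\0&\gamma^2I\end{bmatrix},\tag{6}
$$
$$
|P^{1/2}LQ^{-1/2}|_s\le1,\quad\text{that is,}\quad(P,Q,PL)\in\mathcal J_s.\tag{7}
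$$

For $s=1$, condition (7) reads $\mathcal V_L(P)\le Q$. For $N=1$ it does not depend on $s$, and $\nu_s$ is the classical H∞ norm.

**Lemma 3.2.** $\nu_s(G)<\infty$ if and only if $G$ is MS-stable.

*Proof.* Under (6), $Q^{1/2}AP^{-1/2}$ is a strict contraction. With (7), the conditional second moment of $P^{1/2}_{\theta(t)}x(t)$ then decays geometrically in $S_s$ when $w=0$.

Conversely, stability gives $\Sigma,\Lambda>0$ with $\mathcal U_{LA}(\Sigma)<\Sigma$ and $\mathcal V_{LA}(\Lambda)<\Lambda$. Put $\bar\Sigma=A\Sigma A'+\epsilon I$ and $\bar\Lambda=\mathcal V_L(\Lambda)+\epsilon I$, with $\epsilon>0$ small. Simultaneous diagonalization gives an invertible array $T$ with
$$T\Sigma T'=\sigma^s,\qquad (T')^{-1}\Lambda T^{-1}=\sigma^{1-s}$$
for some diagonal $\sigma>0$. Choose $\bar T,\rho$ likewise for $(\bar\Sigma,\bar\Lambda)$.

Then $TL\bar T^{-1}$ is a $(1-s)$-test, so (7) holds for $P=T'T$ and $Q=\bar T'\bar T$. The matrices $\rho^t\bar TAT^{-1}\sigma^{-t}$ are strict contractions at $t=-s/2$ and at $t=(1-s)/2$. By the three lines theorem they are strict contractions at $t=0$. Thus $A'QA<P$, and (6) holds for large $\gamma$. ∎

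Jump families play the role of frequencies. For $Z$ of size $d$ and an input array $W$ with $d$ columns, define
$$
G(Z)W=CX+DW,\qquad\text{where } X=\mathcal U_{L,Z}(AX+BW).\tag{8}
$$
Call $(Z,R)$ *balanced* if $R>0$, $\mathcal U_Z(R)<R$ and $\mathcal V_Z(R)<R$. Given $R$, put $\|W\|_s=\|WR^{1/2-s}\|$, and use the same symbol for induced operator norms.

**Theorem 3.1.** If $G$ is MS-stable, then (8) has a unique solution for every $s$-test and every balanced pair, and
$$
\nu_s(G)=\sup_{Z\ s\text{-test}}\|G(Z)\|=\sup_{(Z,R)\text{ balanced}}\|G(Z)\|_s .\tag{9}
$$

*Proof.* Let $\mu$ be the first supremum.

*Step 1: $\mu\le\nu_s(G)$.* Take $P,Q,\gamma$ satisfying (6) and (7). By (4), every $s$-test satisfies $\|P^{1/2}\mathcal U_{L,Z}(Y)\|\le\|Q^{1/2}Y\|$. Thus $\mathcal U_{LA,Z}$ is a strict contraction for the norm $\|P^{1/2}\cdot\|$, uniformly in $Z$. In particular,
$$
\mathcal U_{L,Z}\text{ and }(I-\mathcal U_{LA,Z})^{-1}\text{ are bounded uniformly over $s$-tests.}\tag{10}
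$$
Applying (6) to the columns of $(X,W)$ gives $\|G(Z)W\|\le\gamma\|W\|$.

*Step 2: $\nu_s(G)\le\mu$.* Fix $\gamma>\mu$. Let $\mathcal K$ be the closure of the set of pairs $(XX',YY')$ with $X=\mathcal U_{L,Z}(Y)$ for some $s$-test $Z$. By direct sums, $\mathcal K$ is a convex cone.

Suppose that $(X,W)\ne0$, that $Y=AX+BW$, and that $(XX',YY')\in\mathcal K$. Take approximating pairs $X^k=\mathcal U_{L,Z^k}(Y^k)$. After padding with zero columns, any matrix $X$ equals $[(XX')^{1/2}\ \ 0]$ times an orthogonal matrix. Orthogonal factors can be absorbed in $Z^k$, so we may assume that $\|X^k-X\|\to0$ and $\|Y^k-Y\|\to0$.

By (10), the solution of (8) for $(Z^k,W)$ then differs from $X$ by $o(1)$. Therefore $W\neq0$ and $\|CX+DW\|\le\mu\|W\|<\gamma\|W\|$.

Now consider the set of triples
$$
\big(XX',\ (AX+BW)(AX+BW)',\ \|CX+DW\|^2-\gamma^2\|W\|^2\big),\qquad \|X\|^2+\|W\|^2=1 .
$$
It is a linear image of the normalized Gram arrays, so it is compact and convex. We have just shown that it misses $\mathcal K\times[0,\infty)$. Hence some functional
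$$(\alpha,\beta,r)\mapsto-\langle P,\alpha\rangle+\langle Q,\beta\rangle+\kappa r$$
is negative on this set and nonnegative on the cone.

Then $\kappa\ge0$, and the test $Z=0$ gives $Q\ge0$. Negativity means
$$
[A\ B]'Q[A\ B]+\kappa[C\ D]'[C\ D]<\operatorname{diag}(P,\kappa\gamma^2I),
$$
so $P>0$ and $\kappa>0$. Normalize $\kappa=1$ and add a small multiple of $I$ to $Q$. This gives (6). Nonnegativity on $\mathcal K$ gives (7), by (4).

*Step 3: the two suprema agree.* Put $\hat Z=R^{1/2-s}ZR^{s-1/2}$. The pair $(Z,R)$ is balanced exactly when $\hat Z$ satisfies (3) strictly with $\rho=\sigma=R^2$. Also
$$G(\hat Z)(WR^{1/2-s})=(G(Z)W)R^{1/2-s}.$$
It therefore suffices to approach $\mu$ by strict tests whose two weights are equal.

Let $Z$ satisfy (3), and choose $0<r<1<\lambda$ with $r^2\lambda<1$. Round the eigenvalues of $\rho$ and $\sigma$ up to integer powers of $\lambda$. This gives spectral decompositions $\tilde\rho=\sum_a\lambda^a\Pi_a$ and $\tilde\sigma=\sum_a\lambda^a\bar\Pi_a$.

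On finitely supported sequences indexed by $\mathbb Z$, let $\mathsf Se_k=e_{k+1}$ and $\Gamma e_k=\lambda^ke_k$. Set
$$
O=\sum_a\Pi_a\otimes\mathsf S^a,\qquad \bar O=\sum_a\bar\Pi_a\otimes\mathsf S^a,\qquad Z^\infty=\bar O(rZ\otimes I)O'.
$$
The arrays $O,\bar O$ are orthogonal, with $O'(I\otimes\Gamma)O=\tilde\rho\otimes\Gamma$ and $\bar O'(I\otimes\Gamma)\bar O=\tilde\sigma\otimes\Gamma$. So $Z^\infty$ satisfies (3) with both weights equal to $I\otimes\Gamma$ and both right sides multiplied by $r^2\lambda$. Since $\Gamma$ is diagonal, the same holds for the compression $Z^K$ of $Z^\infty$ to the indices $1,\dots,K$.

Let $v=K^{-1/2}(1,\dots,1)'$. Each fixed shift changes $v$ by $o(1)$ as $K\to\infty$. Hence
$$\mathcal U_{L,Z^K}(Y\otimes v')=\mathcal U_{L,rZ}(Y)\otimes v'+o(1).$$
By (10), $\liminf_K\|G(Z^K)\|\ge\|G(rZ)\|$. Finally let $r\to1$. ∎

**Lemma 3.3.** The following hold for MS-stable systems.

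(a) $\nu_s(G^d)=\nu_{1-s}(G)$ and $\nu_1(G)=\|G\|_\infty$.

(b) $\nu_s$ is a norm on input-output maps, and $\nu_s(G\oplus\tilde G)=\max(\nu_s(G),\nu_s(\tilde G))$. The function $s\mapsto\nu_s(G)$ is log-convex and continuous.

(c) Enlarging the chain does not change $\nu_s(G)$.

(d) If $\nu_s(G)\nu_s(\Delta)<1$, the loop $(G,\Delta)$ is stable.

*Proof.* (a) If $(P,Q)$ satisfies (6) and (7), then $(\gamma^2Q^{-1},\gamma^2P^{-1})$ satisfies them for $G^d$ and $1-s$.

The second identity is the bounded real lemma, and we include a short proof. Summing (6) in expectation gives $\|G\|_\infty\le\nu_1(G)$. For the converse, take a balanced pair and a unit white noise $\xi$ independent of $\theta$. Define $\zeta(0)=R_{\theta(0)}^{1/2}\xi(-1)$ and
$$
\zeta(t+1)=Z_{\theta(t)\theta(t+1)}\zeta(t)+(R-\mathcal U_Z(R))^{1/2}_{\theta(t+1)}\,\xi(t).
$$
The conditional second moment of $\zeta$ is always $R$. The input $w=(WR^{-1})_{\theta}\zeta$ has $\mathbb E|w|^2=\|W\|_1^2$, and $\mathbb E\{z(t)\zeta(t)'\mid\theta(t)\}$ tends to $G(Z)W$. Projecting $z$ on $\zeta$ gives $\liminf_t\mathbb E|z(t)|^2\ge\|G(Z)W\|_1^2$. Conditionally on $\xi$, truncations of $w$ are admissible inputs. Hence $\|G(Z)\|_1\le\|G\|_\infty$, and (9) applies.

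(b) Use the last expression in (9). The map $G\mapsto G(Z)$ respects sums, scalar multiples and direct sums. By (a), it vanishes on all balanced pairs exactly when $\|G\|_\infty=0$. Each function $s\mapsto\|G(Z)\|_s$ is continuous and log-convex on $\mathbb R$, by the three lines theorem. Their supremum is finite, log-convex and lower semicontinuous on $[0,1]$, hence continuous.

(c) Balanced pairs remain balanced on an enlargement, so $\nu_s$ cannot decrease. On the enlargement, the operator $\mathcal U$ in (7) is the original one composed with an average over the reversed transitions of $\omega$. That average contracts $S_s$, by Jensen's inequality. So the same $P,Q$ remain feasible.

(d) Choose $\gamma>\nu_s(G)$ with $1/\gamma>\nu_s(\Delta)$. The feedthrough matrices have norms below $\gamma$ and $1/\gamma$, so the loop is well posed. Add (6) for $G$ to $\gamma^2$ times (6) for $\Delta$. The terms in $w$ and $z$ cancel, leaving $A_{cl}'Q_{cl}A_{cl}<P_{cl}$ with block diagonal $P_{cl},Q_{cl}$. Condition (7) passes to direct sums. Stability follows as in Lemma 3.2. ∎

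**Remark 1.** The norms bound the amplification of covariances. Let $\mathbf w,\mathbf z$ stack the input and output over a finite horizon, with $x(0)=0$ and $\mathbf w$ independent of $\theta$. Consider the vector formed by the past outputs, $P^{1/2}_\theta x$, and $\gamma$ times the remaining inputs. By (6) and (7), its conditional second moment is nonincreasing in $S_s$. Hence
$$\|\mathbb E\,\mathbf z\mathbf z'\|\le\nu_s(G)^2\|\mathbb E\,\mathbf w\mathbf w'\|$$
in the Schatten norm of order $1/s$. For $s=1/2$ this is the Frobenius norm.

**Remark 2.** If $A=D=0$ and $CLB$ is square, then $G(Z)=\mathcal U_{CLB,Z}$, so $\nu_s(G)=|CLB|_s$. For the system in (2) this gives $\nu_s(G)^2=p_{12}^sp_{21}^{1-s}$. In particular, the norms $\nu_s$ are pairwise distinct.

## IV. The characterization problem

**Definition 4.1.** A function $\nu\ge0$, defined on the MS-stable systems (1) over all finite irreducible chains, is an *exact gain* if it has the following properties.

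- **(N1)** Multiplying the output by $c>0$ multiplies $\nu$ by $c$. The value on a direct sum is the maximum of the two values. Enlarging the chain does not change $\nu$.
- **(N2)** $\nu(G)\le\max(\|G\|_\infty,\|G^d\|_\infty)$.
- **(N3)** If $\nu(G)\nu(\Delta)<1$, the loop $(G,\Delta)$ is stable.
- **(N4)** If $\nu(G)>1$, there is a $\Delta$ on an enlargement, with $\nu(\Delta)<1$, whose loop with $G$ is not stable.

Neither convexity nor a state space formula is assumed. To identify the exact gains, we first construct a destabilizing operator at a single frequency and then realize it by a system.

**Lemma 4.1.** Let $G$ be MS-stable and $a,b>0$. Suppose that $a^sb^{1-s}\nu_s(G)>1$ for all $s\in[0,1]$. Then there are a balanced pair $(Z,R)$, an array $W\ne0$ and a linear operator $T$ such that
$$
TG(Z)W=W,\qquad\|T\|_1<a,\qquad\|T\|_0<b .
$$

*Proof.* *Step 1: one frequency for all $s$.* For a balanced pair and an array $W$, put $U=G(Z)W$ and
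$$
f(s)=a^{2s}b^{2-2s}\|U\|_s^2-\|W\|_s^2 .
$$
By direct sums, these functions form a convex cone in $C[0,1]$. Rescaling $R$ shows that the cone is closed under multiplication by $e^{ts}$ for real $t$.

Suppose that no member is positive throughout $[0,1]$. Separation gives a nonzero positive measure $\mu$ with $\int f\,d\mu\le0$ on the cone. Let $s^*$ be the largest point of its support. By (9), some $f$ has $f(s^*)>0$. Then $\int e^{ts}f\,d\mu>0$ for large $t$, a contradiction.

So fix $(Z,R,W)$ with $f>0$ on $[0,1]$. Decrease $a$ and $b$ slightly, keeping $f>0$. It now suffices to obtain non-strict bounds on $T$.

*Step 2: a polynomial identity.* Make $R$ diagonal by an orthogonal change of coordinates. Choose $\lambda>1$ close to one with $(a/b)^2=\lambda^m$ for an integer $m$. Round the entries of $R$ to numbers $\lambda^{-k/2}$, $k\in\mathbb Z$. For $\lambda$ close enough to one, all strict inequalities survive.

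Let $W^{(k)},U^{(k)}$ be the parts of $W,U$ in the columns where $R$ equals $\lambda^{-k/2}$. Put $w_k=\|W^{(k)}\|_0^2$ and $u_k=\|U^{(k)}\|_0^2$. Then $f(s)=g(\lambda^s)$, where the Laurent polynomial
$$
g(x)=b^2\sum_lu_lx^{l+m}-\sum_kw_kx^k
$$
is positive on $[1,\lambda]$. Replacing $(R,W)$ by $(\lambda^{-1/2}R,\lambda^{1/4}W)$ multiplies $g$ by $x$. Taking direct sums, we may therefore multiply $g$ by any power of $1+x$.

Choose $0<x_0<1$ and $x_1>\lambda$ with $g>0$ on a neighbourhood of $[x_0,x_1]$. Put $h(x)=(x_0/x)^K+(x/x_1)^K$. For large $K$,
$$g(x)+h(x)(x-1)(x-\lambda)>0\quad\text{on }(0,\infty).$$
Indeed, the added term tends uniformly to zero on $[1,\lambda]$, is positive elsewhere, and dominates $|g|$ outside the neighbourhood.

By Pólya's theorem [15, Theorem 56], a Laurent polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by a high power of $1+x$. We may thus assume that
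$$
g=g_0+g_1\cdot(x-1)(\lambda-x),
$$
where $g_0,g_1$ are Laurent polynomials with nonnegative coefficients.

Let $\varphi\ge0$ be concave on $(0,\infty)$. The linear functional $x^k\mapsto\varphi(\lambda^k)$ is nonnegative on $x^k$ and, by concavity, on $x^k(x-1)(\lambda-x)$. Hence
$$
\sum_kw_k\varphi(\lambda^k)\le b^2\sum_lu_l\varphi(\lambda^{l+m}).\tag{11}
$$

*Step 3: the operator.* Let $l$ range over the indices with $u_l>0$. There are numbers $t_{kl}\ge0$ with $\sum_lt_{kl}=1$ and
$$
\sum_kt_{kl}w_k\le b^2u_l,\qquad\sum_kt_{kl}w_k\lambda^k\le b^2u_l\lambda^{l+m}=a^2u_l\lambda^l.\tag{12}
$$
Otherwise, linear programming duality would give $\alpha_l,\beta_l\ge0$ with
$$
\sum_kw_k\min_l(\alpha_l+\beta_l\lambda^k)>b^2\sum_lu_l(\alpha_l+\beta_l\lambda^{l+m}),
$$
which contradicts (11) for $\varphi(x)=\min_l(\alpha_l+\beta_lx)$.

Define
$$TY=\sum_{k,l}t_{kl}\,y_l\,W^{(k)},\qquad y_l=\langle U^{(l)},Y\rangle/\|U^{(l)}\|^2.$$
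Then $TU=W$, and $W\ne0$ because $f>0$. For $s\in\{0,1\}$, orthogonality, Jensen's inequality and (12) give
$$
\|TY\|_s^2\le\sum_ly_l^2\sum_kt_{kl}\|W^{(k)}\|_s^2\le a^{2s}b^{2-2s}\sum_ly_l^2\|U^{(l)}\|_s^2\le a^{2s}b^{2-2s}\|Y\|_s^2 .\qquad∎
$$

**Lemma 4.2.** Under the hypotheses of Lemma 4.1, there is an MS-stable $\Delta$, driven by $\theta$ and an independent finite i.i.d. sequence, such that $\nu_1(\Delta)<a$, $\nu_0(\Delta)<b$, and the loop $(G,\Delta)$ is not stable.

*Proof.* Take $Z,R,W,T$ from Lemma 4.1.

*Step 1: removing the losses of $Z$.* Put $\Psi=R-\mathcal V_Z(R)>0$ and $\Omega=R-\mathcal U_Z(R)>0$. Let
$$e_i=\pi_i\operatorname{Tr}(\Psi_iR_i),\qquad f_i=\pi_i\operatorname{Tr}(\Omega_iR_i).$$
Adjointness gives $\sum e_i=\sum f_i$. The transition graph is connected, so it carries a real flow $\phi_{ij}$ with net outflow $e_i-f_i$ at each $i$. Adding a large multiple of $\pi_ip_{ij}$ makes $\phi_{ij}>0$ on every edge and $\sum_j\phi_{ij}>e_i$.

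Append one coordinate on which $Z=0$ and $R_i=r_i$, where $\pi_ir_i^2=\sum_j\phi_{ij}-e_i$. Extend $W$ and $T$ by zero. This adds $\pi_ir_i^2$ to both $e_i$ and $f_i$. So now
$$\sum_j\phi_{ij}=e_i,\qquad\sum_i\phi_{ij}=f_j.$$

Let $\omega(t)$ be i.i.d. square matrices of independent uniform signs. For the jump from $(i,\omega)$ to $(j,\bar\omega)$ define
$$
\tilde Z=Z_{ij}+c_{ij}^{1/2}\,\Omega_j^{1/2}(\omega\circ\bar\omega)\Psi_i^{1/2},\qquad c_{ij}=\frac{\pi_j\phi_{ij}}{p_{ij}e_if_j},
$$
where $\circ$ is the entrywise product. Given either factor, $\omega\circ\bar\omega$ is uniform. Hence $\mathcal U_{\tilde Z}$ and $\mathcal V_{\tilde Z}$ preserve the arrays that do not depend on $\omega$. We use only such arrays, and call the restricted operators $\tilde{\mathcal U}$ and $\tilde{\mathcal V}$. On these arrays $\mathcal U_{L,\tilde Z}=\mathcal U_{L,Z}$, and
$$
\tilde{\mathcal U}(X)_j=\mathcal U_Z(X)_j+\sum_ip^d_{ji}c_{ij}\operatorname{Tr}(\Psi_iX_i)\,\Omega_j .
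$$
The choice of $c_{ij}$ gives $\tilde{\mathcal U}(R)=\tilde{\mathcal V}(R)=R$. In particular, the powers of $\mathcal U_{\tilde Z}$ are bounded.

Every fixed point of $\tilde{\mathcal U}$ is a multiple of $R$. Its antisymmetric part is fixed by $\mathcal U_Z$, whose spectral radius is below one, so that part vanishes. From its symmetric part subtract a multiple of $R$ to obtain a fixed point $X\ge0$ with a singular component. If some $X_i\ne0$, then $X_j>0$ whenever $p_{ij}>0$. Irreducibility would make all components positive definite. Hence $X=0$.

Rescale $R$ so that $\|R\|=1$, which leaves the norms of $T$ unchanged. We obtain
$$
\lim_{\epsilon\downarrow0}\epsilon\big(I-(1-\epsilon)\tilde{\mathcal U}\big)^{-1}\tilde{\mathcal U}(X)=\langle R,X\rangle R,\qquad \operatorname{range}(I-\tilde{\mathcal V})=R^\perp.\tag{13}
$$

*Step 2: the perturbation.* Write $T=\sum_{l}W^l\langle V^l,\cdot\rangle$, where the $W^l$ form a basis of the input arrays of $G$. Let $\hat B$ be the block column with blocks $R^{-1}(V^l)'$, and $\hat C$ the block row with blocks $W^lR^{-1}$. Define $\Delta_\epsilon$ by
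$$
(L,A,B,C,D)=\big(I\otimes\tilde Z,\ (1-\epsilon)I,\ \epsilon\hat B,\ \hat C,\ 0\big).
$$
By (13), $\Delta_\epsilon(\tilde Z)\to T$. This holds for every $T$, so the linear map $T\mapsto\Delta_\epsilon(\tilde Z)$ tends to the identity. Changing the $V^l$ by $o(1)$, we arrange that $\Delta_\epsilon(\tilde Z)=T$ exactly.

*Step 3: its norms.* Let $\Gamma_W$ be the Gram matrix of the $W^l$ for $\|\cdot\|_1$. Let $\Gamma_V$ be that of the unperturbed $V^l$ for the dual norm $\|\cdot\|_0$. Then $\|T\|_1^2$ is the largest eigenvalue of $\Gamma_W\Gamma_V$. Fix $\gamma\in(\|T\|_1,a)$. For $c=\Gamma_W+\delta I$ with small $\delta>0$,
$$
\bar m:=-2c+\Gamma_W+\gamma^{-2}c\,\Gamma_Vc<0 .
$$
With the unperturbed $\hat B$, set
$$
M=-2c\otimes R+\hat C'\hat C+\gamma^{-2}(c\otimes R)\hat B\hat B'(c\otimes R).
$$
Its blocks satisfy $\langle R,M^{kl}\rangle=\bar m_{kl}$. By (13), there is a symmetric $P^1$ with $P^1-\tilde{\mathcal V}(P^1)=M-\bar m\otimes R$, where $\tilde{\mathcal V}$ acts on each block.

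Take $P=\epsilon^{-1}c\otimes R+P^1$ and $Q=\tilde{\mathcal V}(P)$. Both are positive for small $\epsilon$, and (7) holds with $s=1$. As $\epsilon\to0$, the left side of (6) minus its right side tends to
$$
\begin{bmatrix}-2c\otimes R+\hat C'\hat C+\tilde{\mathcal V}(P^1)-P^1&(c\otimes R)\hat B\\ \hat B'(c\otimes R)&-\gamma^2I\end{bmatrix}.
$$
Its Schur complement is $\bar m\otimes R<0$. Thus, for small $\epsilon$, $\Delta_\epsilon$ is MS-stable and $\nu_1(\Delta_\epsilon)<a$.

After rescaling its state, $\Delta_\epsilon^d$ has the same form, with $W^l,V^l$ exchanged and $\tilde{\mathcal U},\tilde{\mathcal V}$ exchanged. The adjoint of $T$ satisfies $\|T^*\|_1=\|T\|_0<b$. The same calculation therefore gives $\nu_0(\Delta_\epsilon)=\nu_1(\Delta^d_\epsilon)<b$.

*Step 4: instability.* We have $\Delta_\epsilon(\tilde Z)G(\tilde Z)W=W\neq0$. So the two state arrays in (8) form a nonzero fixed point of $\mathcal U_{L_{cl}A_{cl},\tilde Z}$. Products of the matrices $\tilde Z$ along the chain are bounded in mean square. If the loop were MS-stable, Cauchy–Schwarz would make the powers of this operator tend to zero, a contradiction. ∎

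**Theorem 4.1.** The exact gains are precisely the norms $\nu_s$, $0\le s\le1$. Exactly one of them satisfies $\nu(G^d)=\nu(G)$ for all $G$, namely $\nu_{1/2}$. Moreover, every self-dual $\nu$ that satisfies (N1)–(N3) obeys $\nu\ge\nu_{1/2}$.

*Proof.* Lemma 3.3 gives (N1) and (N3) for $\nu_s$. It also gives $\nu_s\le\nu_1^s\nu_0^{1-s}$, and hence (N2).

For (N4), suppose that $\nu_s(G)>1$ and take a balanced pair with $\|G(Z)\|_s>1$. The convex function $t\mapsto\log\|G(Z)\|_t$ has a supporting line at $s$. So there are $a,b>0$ with $a^sb^{1-s}=1$ and $a^tb^{1-t}\nu_t(G)>1$ for all $t\in[0,1]$. Lemma 4.2 gives a destabilizing $\Delta$ with $\nu_s(\Delta)<a^sb^{1-s}=1$.

Now let $\nu$ satisfy (N1)–(N3). We claim that $\nu\ge\nu_s$ for some $s$. If not, then after scaling each $s$ has a system $G_s$ with $\nu(G_s)<1<\nu_s(G_s)$. By continuity, the last inequality persists for nearby exponents, and finitely many such neighbourhoods cover $[0,1]$.

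Put the corresponding systems on a common chain by successive enlargements, and let $G$ be their direct sum. Then $\nu(G)<1$, while $\nu_s(G)>1$ for every $s$. Lemma 4.2 with $a=b=1$ gives a destabilizing $\Delta$, and $\nu(\Delta)<1$ by (N2). This contradicts (N3) and proves the claim.

Suppose that $\nu$ also satisfies (N4) but differs from this $\nu_s$. After scaling, some $G$ has $\nu_s(G)<1<\nu(G)$. The perturbation given by (N4) has $\nu_s(\Delta)\le\nu(\Delta)<1$, which contradicts Lemma 3.3(d). Hence $\nu=\nu_s$.

By Lemma 3.3(a) and Remark 2, $\nu_s$ is self-dual exactly when $s=1/2$. Finally, a self-dual $\nu\ge\nu_s$ also dominates $\nu_{1-s}$. So $\nu\ge(\nu_s\nu_{1-s})^{1/2}\ge\nu_{1/2}$. ∎

## V. The output feedback problem

Consider the plant
$$
x(t+1)=L(Ax+Bw+Eu),\qquad z=Cx+Dw+Fu,\qquad y=Hx+Jw,\tag{14}
$$
of order $n$, with matrices indexed as in (1). A controller is any system of the form (1), driven by $\theta$, with input $y$ and output $u$. Denote its matrices by $(\hat L,\hat A,\hat B,\hat C,\hat D)$. No rank or stabilizability assumption is made.

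The design variables are symmetric arrays $X,Y,\bar X,\bar Y\in\mathcal C^n$, arrays $\check A,\check B,\check C,\check D$, and a jump family $\check L$. The following expressions are affine in them:
$$
\mathbf P=\begin{bmatrix}Y&I\\I&X\end{bmatrix},\quad
\mathbf Q=\begin{bmatrix}\bar Y&I\\I&\bar X\end{bmatrix},\quad
\mathbf L=\begin{bmatrix}L\bar Y&L\\ \check L&XL\end{bmatrix},
$$
$$
\mathbf A=\begin{bmatrix}AY+E\check C&A+E\check DH\\ \check A&\bar XA+\check BH\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}B+E\check DJ\\ \bar XB+\check BJ\end{bmatrix},
$$
$$
\mathbf C=\begin{bmatrix}CY+F\check C&C+F\check DH\end{bmatrix},\quad\mathbf D=D+F\check DJ .
$$

**Theorem 5.1.** Let $s\in[0,1]$ and $\gamma>0$. Some controller, of any order, makes the closed loop MS-stable with $\nu_s<\gamma$ if and only if the convex conditions
$$
\begin{bmatrix}\mathbf P&0&\mathbf A'&\mathbf C'\\0&\gamma I&\mathbf B'&\mathbf D'\\ \mathbf A&\mathbf B&\mathbf Q&0\\ \mathbf C&\mathbf D&0&\gamma I\end{bmatrix}>0,\qquad(\mathbf P,\mathbf Q,\mathbf L)\in\mathcal J_s\tag{15}
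$$
are feasible. In that case a controller of order $n$ is obtained by solving (17) below with $V=\bar V=I$, $U=I-XY$ and $\bar U=I-\bar X\bar Y$.

*Proof.* The closed loop has $L_{cl}=L\oplus\hat L$ and
$$
A_{cl}=\begin{bmatrix}A+E\hat DH&E\hat C\\ \hat BH&\hat A\end{bmatrix},\quad B_{cl}=\begin{bmatrix}B+E\hat DJ\\ \hat BJ\end{bmatrix},
$$
$$
C_{cl}=[\,C+F\hat DH\ \ \ F\hat C\,],\qquad D_{cl}=D+F\hat DJ .
$$
Divide $P,Q$ by $\gamma$ in (6) and take Schur complements. By Lemma 3.2, the requirement is that (15) hold, for some $P,Q$, with $(\mathbf P,\mathbf Q,\mathbf L,\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ replaced by
$$
(P,\ Q,\ PL_{cl},\ QA_{cl},\ QB_{cl},\ C_{cl},\ D_{cl}).\tag{16}
$$

Suppose that this holds. Let $[X\ U]$, $[Y\ V]$, $[\bar X\ \bar U]$ and $[\bar Y\ \bar V]$ be the first $n$ rows of $P$, $P^{-1}$, $Q$ and $Q^{-1}$.

We may assume that $V,\bar V$ have full row rank. To arrange this, add decoupled states with zero dynamics until the controller has order at least $n$. Then multiply $Q$ by a number slightly above one, so that both conditions are strict, and perturb $P,Q$. The arrays
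$$
\Pi=\begin{bmatrix}Y&I\\V'&0\end{bmatrix},\qquad\bar\Pi=\begin{bmatrix}\bar Y&I\\ \bar V'&0\end{bmatrix}
$$
are then injective, and
$$
\Pi'P=\begin{bmatrix}I&0\\X&U\end{bmatrix},\qquad\bar\Pi'Q=\begin{bmatrix}I&0\\ \bar X&\bar U\end{bmatrix}.
$$
Following [10], with one additional variable for the jump, set
$$
\begin{aligned}
&\check D=\hat D,\qquad\check C=\hat DHY+\hat CV',\qquad\check B=\bar XE\hat D+\bar U\hat B,\\
&\check A=\bar X(AY+E\check C)+\bar U(\hat BHY+\hat AV'),\qquad\check L=XL\bar Y+U\hat L\bar V'.
\end{aligned}\tag{17}
$$
Direct multiplication gives
$$
\mathbf P=\Pi'P\Pi,\quad\mathbf Q=\bar\Pi'Q\bar\Pi,\quad\mathbf L=\Pi'PL_{cl}\bar\Pi,
$$
$$
\mathbf A=\bar\Pi'QA_{cl}\Pi,\quad\mathbf B=\bar\Pi'QB_{cl},\quad\mathbf C=C_{cl}\Pi,\quad\mathbf D=D_{cl}.
$$
The matrix inequality in (15) follows by congruence. The cone condition follows by restricting (5) to arrays in the ranges of $\Pi$ and $\bar\Pi$.

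Conversely, assume (15). Since $\mathbf P,\mathbf Q>0$, the stated $U,\bar U$ are invertible, and so are $\Pi,\bar\Pi$. Equations (17) then determine a controller of order $n$. Define $P,Q$ by $\mathbf P=\Pi'P\Pi$ and $\mathbf Q=\bar\Pi'Q\bar\Pi$. All the identities above hold again. Reversing the congruences gives the conditions for (16). ∎

**Remark 3.** For $s=1/2$, Lemma 3.1 gives $|M|_{1/2}^2=\|\mathcal U_M\|$. Membership in $\mathcal J_{1/2}$ is therefore decided by one largest singular value, of an operator of dimension $4n^2N$ in the case of (15). If the condition fails, the proof of (4) supplies a violated linear inequality (5).

**Remark 4.** The choice of norm can change robustness by an arbitrary factor. Let $\theta$ be i.i.d. and uniform on $N$ modes. On $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$, put
$$L_{ij}=e_0e_k'+e_ke_0',\qquad k\equiv j-i\pmod N,\quad 1\le k\le N.$$
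Both $\mathcal U_L$ and $\mathcal V_L$ map the constant array $\operatorname{diag}(\alpha,\beta I)$ to $\operatorname{diag}(\beta,\alpha I/N)$. In particular, they multiply $\operatorname{diag}(\sqrt N,I)$ by $N^{-1/2}$. By Lemma 3.1 and Remark 2, the system $z(t+1)=Lw(t)$ has
$$
\|G\|_\infty=\|G^d\|_\infty=1,\qquad\nu_{1/2}(G)=N^{-1/4}.
$$
The feedback $w=\delta z$ is MS-stable exactly when $|\delta|<N^{1/4}$. The self-dual norm certifies this whole interval, whereas both H∞ tests certify only $|\delta|<1$.

For design, take $x(t+1)=L(w+u)$, $z=(x,u)$ and $y=w$. For an input $w=e_0v$, write $u_0=e_0'u$. The expected output energy is at least
$$
\sum_t\mathbb E\{(v+u_0)^2+u_0^2\}=\sum_t\mathbb E\{v^2/2+2(u_0+v/2)^2\}.
$$
The controller $u=-w/2$ attains the H∞ level $1/\sqrt2$. So this level is optimal, and every H∞-optimal controller answers such inputs with $u_0=-v/2$. The time-invariant perturbation $w(t+1)=-2e_0u_0(t)$, of norm 2, then gives $v(t+1)=v(t)$ and destroys stability.

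In contrast, $u=0$ shows that the level $\nu_{1/2}\le N^{-1/4}$ is achievable. By Lemma 3.3, every controller achieving it tolerates all stable time-invariant perturbations of H∞ norm below $N^{1/4}$.

## VI. The duality between robust filtering and control

The dual of the plant (14) is driven by the reversed chain and is given by
$$
x(t+1)=L^d(A'x+C'w+H'u),\quad z=B'x+D'w+J'u,\quad y=E'x+F'w.\tag{18}
$$
For filtering, set $u=0$ in (14) and estimate $z$ by $C\hat x$, where
$$\hat x(t+1)=L\big(A\hat x+K^{\rm f}(y-H\hat x)\big).$$
The error system has matrices $(L,\ A-K^{\rm f}H,\ B-K^{\rm f}J,\ C,\ D)$.

**Theorem 6.1.** Let performance be measured by $\nu_{1/2}$.

(a) A controller achieves a given level for (14) if and only if its dual achieves that level for (18).

(b) An observer gain $K^{\rm f}$ achieves a given level if and only if the state feedback $u=-(K^{\rm f})'x$ achieves it for (18). A level below $\gamma$ is achievable exactly when (15), with $s=1/2$, is feasible after replacing $(\mathbf P,\mathbf Q,\mathbf L,\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ by
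$$
(X,\ \bar X,\ XL,\ \bar XA+\check BH,\ \bar XB+\check BJ,\ C,\ D).\tag{19}
$$
One may then take $K^{\rm f}=-\bar X^{-1}\check B$.

(c) The infimal level in (b) is not improved by dynamic state feedback of the form (1). Nor is it improved by any strictly causal filter of that form whose interconnection with the plant is MS-stable.

No other exact gain has property (a) for all plants.

*Proof.* The closed loop of (18) with the dual controller is the dual of the original closed loop. Likewise, the state feedback loop in (b) is the dual of the error system. Lemma 3.3(a) gives both equivalences. Conditions (19) are (16) for the error system, with $P=X$, $Q=\bar X$ and $\check B=-\bar XK^{\rm f}$.

For (c), a strictly causal filter is a controller with $\hat D=0$ for the plant with $E=0$ and $F=-I$. The proof of Theorem 5.1 gives (15) with $\check D=0$. Restricting each state variable to its second block, which preserves (5), gives (19).

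For a plant with $y=x$ we have $J=0$. Restrict (15) to the first blocks instead, and apply congruences by $Y^{-1}$ and $\bar Y^{-1}$. This gives (16) for the static gain $\check CY^{-1}$.

Finally, property (a) for plants with $E,F,H,J$ all zero says that the gain is self-dual. Theorem 4.1 then applies. ∎

Table I summarizes the correspondence. It is the robust counterpart of the table in [1].

| FILTERING | CONTROL |
|---|---|
| chain $p_{ij}$ | reversed chain $p^d_{ji}$ |
| $A_i,\ L_{ij}$ | $A_i',\ L_{ij}'$ |
| measurement matrix $H_i$ | control matrix $H_i'$ |
| disturbance matrices $B_i,\ J_i$ | output matrices $B_i',\ J_i'$ |
| estimated output $C_i,\ D_i$ | disturbance matrices $C_i',\ D_i'$ |
| observer gain $K_i^{\rm f}$ | feedback gain $-(K_i^{\rm f})'$ |
| criterion $\nu_s$ | criterion $\nu_{1-s}$ |

*Table I. The two criteria coincide, as norms, only for $s=1/2$.*

## VII. Concluding remarks

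In the presence of jumps, the classical H∞ norm splits into a segment of exact gains. The usual H∞ norm of an MJLS is one endpoint, and duality reflects the segment. Its midpoint retains a bounded real lemma, a tight small-gain theorem, convex output feedback design and the duality between filtering and control.

The results have the following limits.

- Tightness refers to dynamic jump perturbations, which may have modes of their own. For constant or time-invariant perturbations, the tests are only claimed to be sufficient.
- Optimality is among controllers of the form (1), whose matrices depend on the current mode and the last transition.
- The design problem is convex, but no exact semidefinite representation of $\mathcal J_{1/2}$ is claimed.
- The characterization uses (N2). Whether a weaker normalization suffices is left open.
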